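# Finding near-stationary points of Lipschitz functions with few nonsmooth directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Davis, Drusvyatskiy, Lee, Padmanabhan and Ye find a Goldstein stationary point of any Lipschitz function at a dimension-free cost. Getting close to a point with a small subgradient is a stronger goal, and in general its cost is exponential in the dimension $d$. We study this goal for functions that are smooth except along $m$ directions, which are unknown and may vary from point to point. Examples include all compositions of a Lipschitz function on $\mathbb R^m$ with a smooth map. We give a randomized algorithm whose expected number of function and gradient evaluations, for fixed $m$, is polynomial in $1/\epsilon$ and grows with the dimension as $O((\log d)^{m/4+5})$. The slope $1/4$ is optimal: for $m\ge5$, approaching a small Fréchet subgradient requires $(\log d)^{m/4-1-o(1)}$ queries. For Clarke subgradients the upper bound still holds, and we prove a lower bound of $\Omega(\log d)$ for $m=3$.

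## 1 Introduction

A small subgradient is the classical stopping criterion in nonsmooth optimization. For a Lipschitz function $f$ on $\mathbb R^d$, the Fréchet subdifferential is

$$\hat\partial f(y)=\{g: f(z)\ge f(y)+\langle g,z-y\rangle+o(\|z-y\|)\}.$$

Call $y$ *$\epsilon$-stationary* if $\hat\partial f(y)$ contains a vector of norm at most $\epsilon$. Call $x$ *$(\delta,\epsilon)$-near-stationary* if such a point lies at distance less than $\delta$ from $x$. Fréchet subgradients are Clarke subgradients, so this implies the analogous property for the Clarke subdifferential.

Near-stationary points can be found at a dimension-free cost when $f$ is weakly convex [8], for instance when it is a Lipschitz convex function composed with a smooth map [10]. Tian, Zhou and So [16] obtain them in finite time for another structured class. For general Lipschitz functions, Kornowski and Shamir [14] proved that $e^{\Omega(d)}$ queries are necessary; see also [13].

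The recent theory therefore uses Goldstein's weaker criterion [11], which asks only that a convex combination of nearby gradients be small. Building on Zhang et al. [18], the papers [9, 16] meet this criterion with $\widetilde O(\Delta L^2/(\delta\epsilon^3))$ calls to a standard oracle. Here $L$ is the Lipschitz constant and $\Delta$ is the initial gap. This rate is optimal for zero-respecting methods [12]. However, the gradients in a Goldstein certificate may cancel even though none of them is small.

Davis et al. [9] raise near-stationarity as the natural next goal. They also show that Goldstein descent becomes cheaper in low dimensions. These two themes suggest a question.

> *Can we find near-stationary points efficiently when only the nonsmoothness is low-dimensional?*

**Definition 1.** A Lipschitz function $f$ is *$\beta$-smooth in all but $m$ directions* if for every $x$ there is a subspace $W_x$ of dimension at most $m$ such that

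$$\operatorname{dist}(\nabla f(y),W_x)\le\beta\|y-x\|\quad\text{whenever $f$ is differentiable at } y.\tag{1.1}$$

The main example is $f=h\circ c$, where $h$ is any $\ell$-Lipschitz function on $\mathbb R^m$ and the Jacobian of $c$ is $\beta_c$-Lipschitz. Then (1.1) holds with $\beta=\ell\beta_c$ and $W_x$ the row space of the Jacobian at $x$. This covers nested maxima and minima of $m$ smooth functions, their order statistics, and arbitrary ReLU networks applied to $m$ smooth features. Such functions need not be weakly convex or Clarke regular.

If $W_x$ were known, a search over a net in $x+W_x$ would give a dimension-free algorithm. Our oracle reveals only values and gradients of $f$, and a direction of $W_x$ may be absent from every gradient the algorithm has seen.

Our first contribution is a positive answer to the question. Theorem 2.2 finds a $(\delta,\epsilon)$-near-stationary point with about

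$$\Big(1+\frac{\beta\Delta}{\epsilon^2}\Big)\Big(\frac L\epsilon\Big)^{3m+3}\log^{m/4+5}\Big(2d+\frac{\epsilon}{\beta\delta}\Big)$$

evaluations. Both the ambient dimension and the radius enter polylogarithmically. Exponential dependence on $m$ is unavoidable, by [14] with $d=m$.

Our second contribution shows that the unusual power of $\log d$ belongs to the problem. For $m\ge5$, every randomized algorithm needs $(\log d)^{m/4-1-o(1)}$ queries, even when all other parameters are constants (Theorem 3.1). Thus the optimal exponent of $\log d$ is $m/4+O(1)$.

These results have three limitations. The two exponents differ by an additive constant. The sharp lower bound concerns Fréchet subgradients; for Clarke subgradients we prove only $\Omega(\log d)$. Finally, we count oracle calls and not arithmetic operations.

The main idea is that an unseen direction reveals itself once we are stationary along the known directions at a scale polynomially small in $d$. Reaching that scale takes $J\approx\log d$ refinements, and each adds an error to the slope. We make these errors nearly orthogonal, so a relative precision of $J^{-1/2}$ suffices. Each grid then has about $J^{m/2}$ points, and a randomized local search examines only about the square root of that number. The lower bound mirrors both square roots.

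Several ingredients have precedents. Accumulating penalties comes from the Borwein–Preiss principle [4] and was used algorithmically in [2]. Keeping each increment orthogonal to the running sum is Blackwell's device [3]. Sampling before searching locally is due to Aldous [1]. Trapping regions and hidden paths appear in [5, 17], and learning a subspace from gradients appears in [7]. Our lower bound also uses Nash's method of increasingly fine corrugations [15], the chain argument of [6], and a hidden direction as in [14].

**Notation.** We write $\mathbb B_r(x)$ for the closed Euclidean ball and $P_H$ for the orthogonal projection onto $H$. Constants $C_m,c_m>0$ depend only on their subscripts and may change between lines. Our algorithm evaluates $f$ anywhere and $\nabla f$ almost everywhere. Our lower bounds allow any *local* oracle, meaning one whose answer depends only on the germ of $f$ at the query. We often use the following fact: if $f\le g$ and $f(x)=g(x)$, then $\hat\partial f(x)\subset\hat\partial g(x)$.

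## 2 Descent Along Learned Subspaces

This section presents the algorithm. Dividing $f$ by $L$, we assume $L=1$ except in the statement of Theorem 2.2. Set

$$J=1+\Big\lceil\log_4\Big(d+\frac{\epsilon}{\beta\delta}\Big)\Big\rceil,\qquad \delta_0=\frac{\epsilon}{32\beta},\qquad \theta=\frac{\epsilon}{60\sqrt{J\log_2J}},\qquad s_j=\frac{4^{-j}\theta\delta_0}{40J},\qquad r=s_J.$$

Then $r<\delta$ and $r\le\delta_0/(100d)$. We first assume access to the following subroutine.

**Definition 2 (Localization oracle).** Given a point $x$ and an $m$-dimensional subspace $H$, the oracle returns $z\in(x+H)\cap\mathbb B_{\delta_0/2}(x)$ with one of two labels:

- *descent*, if $f(z)\le f(x)-5s_0$;
- *flat*, if $f(z+v)>f(z)-\epsilon r/4$ for all $v\in H$ with $\|v\|\le r$.

The next lemma is proved in Section 2.2.

**Lemma 2.1.** *For every $1$-Lipschitz $f$, the localization oracle can be implemented without error using at most $C_m\epsilon^{-m-2}J^{m/4+3}$ function values in expectation.*

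The main result of this section is the following.

**Theorem 2.2.** *Let $f:\mathbb R^d\to\mathbb R$ be $L$-Lipschitz and $\beta$-smooth in all but $m$ directions, where $1\le m\le d$ and $\beta>0$. Suppose $f(x_0)-\inf f\le\Delta$, and put $A=2+\beta\Delta/\epsilon^2$. For $\delta>0$, $0<\epsilon\le L/2$ and $0<\gamma\le1/2$, Algorithm 1 returns a $(\delta,\epsilon)$-near-stationary point with probability at least $1-\gamma$. Its expected number of function and gradient evaluations is at most*

$$C_m\,A\,(L/\epsilon)^{3m+3}\,\log^{m/4+5}\Big(2d+\frac{\epsilon}{\beta\delta}\Big)\log\frac A\gamma .$$

### 2.1 Finding a Missing Direction

We first record that the absence of descent at a single scale implies near-stationarity.

**Lemma 2.3.** *If $f(z+v)>f(z)-\epsilon r$ for all $v\in\mathbb B_r(0)$, then $\mathbb B_r(z)$ contains an $\epsilon$-stationary point.*

*Proof.* Let $\psi(v)=\epsilon(\sqrt{\|v\|^2+t^2}-t)$. By compactness, for small $t>0$ we have $f(z+v)+\psi(v)>f(z)$ whenever $\|v\|=r$. Hence $f(z+\cdot)+\psi$ has a minimizer $v$ over $\mathbb B_r(0)$ in the interior of that ball. Then $-\nabla\psi(v)\in\hat\partial f(z+v)$, and this vector has norm at most $\epsilon$. ∎

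A flat point may violate the hypothesis of Lemma 2.3. In that case a Gaussian perturbation detects the violation with dimension-free probability.

**Lemma 2.4.** *Let $z$ be flat, and suppose that $f(z+v)\le f(z)-\epsilon r$ for some $v\in\mathbb B_r(0)$. Let $y=z+r\xi$ with $\xi\sim N(0,I_d)$. With probability at least $q=c_m\epsilon^{2m+2}$,*

$$y\in\mathbb B_{\delta_0}(x)\quad\text{and}\quad\operatorname{dist}(\nabla f(y),H)\ge\epsilon/4.\tag{2.1}$$

*Proof.* Write $a=P_Hv$ and $b=v-a$. Flatness gives

$$f(z+a+b)-f(z+a)\le-3\epsilon r/4.$$

Let $W=W_z$, and let $\mathcal E$ be the event that $\|P_W\xi\|\le\epsilon/16$ and $\|P_{W^\perp}\xi\|\le2\sqrt d$. Then $\Pr(\mathcal E)\ge c_m\epsilon^m$.

By (1.1), on $\mathbb B_{4r\sqrt d}(z)$ the function $f$ is $4\beta r\sqrt d$-Lipschitz along $W^\perp$. So on $\mathcal E$, every $u\in\mathbb B_r(z)$ satisfies

$$|f(u+r\xi)-f(u)|\le\epsilon r/16+8\beta r^2d\le\epsilon r/8.$$

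By the theorems of Rademacher and Fubini, almost surely on $\mathcal E$,

$$\int_0^1\langle\nabla f(z+a+tb+r\xi),b\rangle\,dt\le-\epsilon r/2.$$

The integrand is at least $-r$. It is therefore at most $-\epsilon r/4$ on a set of measure at least $\epsilon/4$. Since $b\perp H$ and $\|b\|\le r$, the corresponding points satisfy (2.1). Hence, for some fixed $t$, the point $z+a+tb+r\xi$ satisfies (2.1) with probability at least $c_m\epsilon^{m+1}$.

Because $\|a+tb\|\le r$, the likelihood ratio of this Gaussian with respect to the law of $y$ has second moment at most $e$. The Cauchy–Schwarz inequality completes the proof. ∎

> **Algorithm 1.** Set $x=x_0$ and $\mathcal S=\emptyset$. For $t=1,2,\dots$:
>
> 1. Choose an $m$-dimensional subspace $H$ within distance $\epsilon/32$ of every vector in $\mathcal S$.
> 2. Call the localization oracle on $(x,H)$ to obtain $z$.
> 3. If $z$ is a descent point, set $x=z$ and $\mathcal S=\emptyset$.
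> 4. If $z$ is flat, draw $\lceil q^{-1}\log(2t^2/\gamma)\rceil$ points $y\sim N(z,r^2I_d)$. If one satisfies (2.1), add its gradient to $\mathcal S$. Otherwise return $z$.

*Proof of Theorem 2.2.* By (1.1), every vector in $\mathcal S$ is within $\epsilon/32$ of $W_x$. So step 1 is always possible.

A newly added gradient is at distance at least $\epsilon/4-\epsilon/32$ from every earlier element of $\mathcal S$. The projections of the stored gradients onto $W_x$ are therefore $\epsilon/8$-separated. Comparing volumes gives $|\mathcal S|\le(1+16/\epsilon)^m$.

Each descent decreases $f$ by at least $5s_0\ge c\epsilon^2/(\beta J^2)$. The number of iterations is thus at most $C_mAJ^2\epsilon^{-m}$. Multiplying by the costs of steps 2 and 4 gives the stated bound.

Finally, by Lemma 2.4, iteration $t$ returns a point violating the hypothesis of Lemma 2.3 with probability at most $\gamma/(2t^2)$. These probabilities sum to less than $\gamma$, and $r<\delta$. ∎

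### 2.2 Implementation of the oracle: proof of Lemma 2.1

In this subsection all points and balls lie in $x+H$. Put $e_j=5s_j$ and $R_j=2e_j/\theta$.

Given centers $y_0,y_1,\dots$, define penalties recursively. Let $n_j\in H$ be a unit vector parallel to $p_j=\sum_{i<j}\nabla\pi_i(y_j)$, chosen arbitrarily if $p_j=0$. Set

$$\pi_j(z)=\frac{e_j}{R_j^2}\Big(\|P_{n_j^\perp}(z-y_j)\|^2+J^{-2}\langle n_j,z-y_j\rangle^2\Big),\qquad F_j=f+\sum_{i<j}\pi_i.$$

Let $E_j=\{\pi_j\le e_j\}$ and $E_j^+=\{\pi_j\le4e_j\}$. The ellipsoid $E_j$ has one semi-axis of length $JR_j$, and its other semi-axes have length $R_j$. The choice of $n_j$ makes the slopes of the penalties add in squares.

**Lemma 2.5.** *Let $l\le J$, and suppose that $y_j\in E_i^+$ whenever $i<j<l$. Then $\sum_{j<l}\pi_j$ is $(\epsilon/8)$-Lipschitz on $\bigcap_{j<l}E_j^+$.*

*Proof.* Fix $z$ in this convex set and write $v_j=\nabla\pi_j(z)$. On $E_j^+$ we have $\|\nabla\pi_j\|\le2\theta$ and $|\langle\nabla\pi_j,n_j\rangle|\le2\theta/J$. Since $\|p_j\|\le2J\theta$, it follows that $|\langle v_j,p_j\rangle|\le4\theta^2$.

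The map $\nabla\pi_i$ is $(\theta/R_i)$-Lipschitz, and $\|z-y_j\|\le2JR_j$. Hence

$$\Big\|\sum_{i<j}v_i-p_j\Big\|\le\theta\sum_{i<j}\min\{4,\,2J4^{i-j}\}\le\theta(2\log_2J+5).$$

Expanding the square now gives

$$\Big\|\sum_{j<l}v_j\Big\|^2\le J\theta^2(32+8\log_2J)\le\epsilon^2/64.\qquad∎$$

Let $\Gamma_j$ be a cubic grid of spacing $s_j/\sqrt m$. Every point is within $s_j$ of $\Gamma_j$, and $E_{j-1}$ contains at most $N=C_mJ\theta^{-m}$ points of $\Gamma_j$. Two points of $\Gamma_j$ are *adjacent* if their distance is at most $3s_j$. A point of $\Gamma_j$ is *low* if its $F_j$-value is less than $F_j(y_j)$.

> **Algorithm 2.** Set $j=0$, $y_0=x$ and $K=x+H$. Repeat the following pass.
>
> 1. *Sample.* For $i=j+1,\dots,J$, let $D_i=K\cap E_j\cap\dots\cap E_{i-1}$. Draw $\lceil\sqrt N\rceil$ uniform points from $\Gamma_i\cap D_i$, if this set is nonempty. Let $y_i$ minimize $F_i$ among these points and $y_{i-1}$.
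> 2. *Probe.* Set $z=y_J$. While $z\in D_J$, evaluate $f$ on an $(\epsilon r/16)$-net of $\mathbb B_r(z)$. If a net point improves $f(z)$ by at least $3\epsilon r/16$, move $z$ there. Otherwise return $z$ as flat.
> 3. *Climb.* Let $i\ge j$ be the smallest index with $z\notin E_i$. If $i=0$, return $z$ as a descent point. Otherwise explore the connected component $\mathcal C$ of low points of $\Gamma_i$, starting from a grid point nearest to $z$. On meeting a low point outside $D_i$, call it $z$ and restart step 3.
> 4. *Trap.* Once $\mathcal C$ has been exhausted inside $D_i$, replace $y_i$ by a minimizer of $F_i$ over $\mathcal C$. Set $j=i$ and $K=\mathcal C+\mathbb B_{2s_i}(0)$.

*Proof of Lemma 2.1.* We show by induction that, whenever $j\ge1$:

- **(a)** $F_j>F_j(y_j)-e_j$ on $K$;
- **(b)** if $z\in K$ and $F_j(z)\le F_j(y_j)$, then $\mathbb B_{s_j}(z)\subset K$;
- **(c)** $K\subset E_l+\mathbb B_{s_l-s_j}(0)$ for all $l<j$.

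Consider one pass, and let $i>j$. By (c), every point within $3s_i$ of $D_i$ is within $s_l$ of $E_l$ for each $l<i$, and so belongs to $E_l^+$. By Lemma 2.5, on this neighborhood of $D_i$ the function $F_i-f$ is $(\epsilon/8)$-Lipschitz and $F_i$ is $2$-Lipschitz. Also, $F_i(y_i)\le F_i(y_{i-1})=F_{i-1}(y_{i-1})$.

A point returned in step 2 is flat, by the accuracy of the net. Each move in that step decreases $F_J$ by at least $\epsilon r/16$.

Every probe point and every low point reached in the pass has $F_j$-value at most $F_j(y_j)$. Each is reached from a previous such point by a move of length at most $s_j$. By (b), they all belong to $K$.

Consequently, whenever step 3 starts we have $z\in K\setminus D_l$ and $F_l(z)\le F_l(y_l)$ for some $l>j$. The selected index satisfies $i<l$, and

$$F_i(z)\le F_l(z)-\pi_i(z)<F_i(y_i)-e_i.\tag{2.2}$$

If $i=0$, this is the required descent. If $j\ge1$, then (a) excludes $i=j$. In every remaining case $i>j$ and $z\in D_i$. By (2.2), the starting grid point has value below $F_i(y_i)-3s_i$, so it is low.

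Suppose that step 4 is reached, and denote its new data by $y'$ and $K'$. We have $F_i\ge F_i(y')-4s_i$ on $K'$, which proves (a). Next let $z'\in K'$ satisfy $F_i(z')\le F_i(y')$. A grid point nearest to $z'$ is low and lies within $3s_i$ of $\mathcal C$. It therefore belongs to $\mathcal C$, which proves (b). Property (c) follows from $K'\subset D_i+\mathbb B_{2s_i}(0)$ and $3s_i\le s_{i-1}$.

Thus $j$ increases in every completed pass, and there are at most $J$ passes. The returned point lies in $E_0^+\subset\mathbb B_{\delta_0/2}(x)$.

It remains to count evaluations. In a set of size at most $N$, the expected number of points strictly better than all of $M$ uniform samples is at most $N/(M+1)$. Hence $D_i$ contains at most $\sqrt N$ low points in expectation. Each level is explored at most once per pass, and the grid graph has degree at most $C_m$. Steps 1 and 3 therefore cost at most $C_mJ\sqrt N$ per pass in expectation.

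The oscillation of $F_J$ on $D_J$ is at most $CJr/\theta$. So step 2 makes at most $CJ/(\epsilon\theta)$ moves, each costing $C_m\epsilon^{-m}$. The total is at most

$$C_mJ\big(J^{3/2}\theta^{-m/2}+J\epsilon^{-m-1}\theta^{-1}\big)\le C_m\epsilon^{-m-2}J^{m/4+3}.\qquad∎$$

## 3 The Cost of the Ambient Dimension

We now show that the exponent of $\log d$ in Theorem 2.2 can be improved by at most an additive constant.

**Theorem 3.1.** *Fix $m\ge5$ and $0<\epsilon\le1/4$, and let $d\ge d_0(m,\epsilon)$. Consider a randomized algorithm that makes at most*

$$c_m\frac{(\epsilon^{-2}\log d)^{m/4-1}}{(\log\log d)^{m/2}}$$

*queries to a local oracle. There is a $9$-Lipschitz function $f$ on $\mathbb R^d$, which is $2$-smooth in all but $m$ directions and satisfies $f(0)-\inf f\le14$, on which the output is $(1,\epsilon)$-near-stationary with probability at most $1/10$.*

The proof uses a function of few variables whose stationary points are hard to locate precisely.

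**Proposition 3.2.** *Let $n\ge3$, $0<\epsilon\le1/4$ and $0<\theta\le\min\{\epsilon,c_n\}$. There exist a random $6$-Lipschitz function $g:\mathbb R^n\to[-1,1]$, a random set $B$ containing all its $\epsilon$-stationary points, and a number $r_0\in(0,1)$ with*

$$\log(1/r_0)\le C_n\epsilon^2\theta^{-2}\log^2(1/\theta)$$

*such that the following holds. Any algorithm making $T$ local queries to $g$ places a query at distance less than $r_0$ from $B$ with probability at most $C_nT\theta^{(n-2)/2}\log(1/\theta)$.*

Section 3.1 builds a hard function with slope $\theta$. Section 3.2 raises the slope to $\epsilon$ and proves the proposition. Section 3.3 deduces the theorem.

### 3.1 A Random Maze

Let $k=n-1$ and $a=\sqrt\theta\le1/100$. Set

$$h=1+\lceil k\log_2(1/a)\rceil,\qquad N=2^h-1,\qquad\tau=\theta^{h+2}.$$

For $1\le i\le N$, let $2^{\nu(i)}$ be the largest power of two dividing $i$. The *parent* of $i$ is $i'=i-2^{\nu(i)}$. Thus the descendants of $i$ are $i+1,\dots,i+2^{\nu(i)}-1$. Give *link* $i$ the length $\ell_i=\theta^{h-\nu(i)}$, and put $\ell_0=1$. Summing geometric series gives

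$$\tau\le\theta^2\ell_i,\qquad\ell_i\le\theta\ell_{i'},\qquad\sum_{i'<j<i}\ell_j\le2\theta\ell_i,\qquad\sum_{j\text{ descendant of }i}\ell_j\le2\theta\ell_i.\tag{3.1}$$

The last bound also holds for $i=0$.

Let $z_0=0$ and $z_i=z_{i-1}+\ell_iw_i$, where the $w_i$ are independent uniform unit vectors in $\mathbb R^k$. Define convex *platforms* $K_l$ with *sinks* $o_l$ by

$$K_{2i}=\mathbb B_{a\ell_i}(z_i),\qquad K_{2i-1}=[z_{i-1},z_i],\qquad o_{2i-1}=o_{2i}=z_i.$$

All platforms lie in $K_0$, and $o_l\in K_{l+1}$ for $l<2N$. Define heights by $b_0=0$ and

$$b_l+\theta\max_{y\in K_l}\|y-o_l\|=b_{l-1}-\tau.\tag{3.2}$$

For $\varrho\in\{1,2\}$, set

$$\phi_{l,\varrho}(y)=b_l+\theta\|y-o_l\|+\varrho\operatorname{dist}(y,K_l),\qquad Q_\varrho=\min_{0\le l\le2N}\phi_{l,\varrho}.$$

Each branch $\phi_{l,\varrho}$ has a gentle floor and steep walls, and its floor lies strictly below all earlier floors. Link $i$ contributes branches $2i-1$ and $2i$. A *maze query* at $y$ reveals $Q_1$ and $Q_2$ on $\mathbb B_\tau(y)$.

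**Lemma 3.3.** *Outside $\mathbb B_{4\theta}(0)$ we have $Q_\varrho=\phi_{0,\varrho}$. An algorithm making $T$ maze queries places one in $\mathbb B_\tau(z_N)$ with probability at most $C_kTha^{k-1}$.*

*Proof.* Fix $\varrho$ and omit it from the notation. Call a branch *active* where it attains the minimum. For $j\le i$, let $\Sigma=\ell_{j+1}+\dots+\ell_i$. Then $\|z_i-z_j\|\le\Sigma$ and $b_{2j}-b_{2i}\le1.1\theta\Sigma$. Writing $t=\|y-z_i\|$, we obtain

$$\phi_{2j}(y)\le b_{2i}+\theta t+2.1\theta\Sigma+\varrho(t+\Sigma-a\ell_j)_+.\tag{3.3}$$

*Each link acts locally.* For $j=i'$, the right side of (3.3) is at most $b_{2i}+\theta t+3\theta\ell_i+\varrho(t-2\ell_i)_+$. Comparing with the definitions, $\phi_{2i}$ is active only in $\mathbb B_{2a\ell_i}(z_i)$, and $\phi_{2i-1}$ is active only in $\mathbb B_{2\ell_i}(z_i)$. By (3.1), descendants of $i$ are active only in $\mathbb B_{4\theta\ell_i}(z_i)$. Taking $i=0$ proves the first assertion.

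*Each link acts in a thin cone.* Suppose that $\phi_{2i-1}$ is active at $y$, and now let $t=\|y-z_{i-1}\|\le3\ell_i$. Follow parents from $i-1$ until reaching the first index $j$ with $a\ell_j\ge2t$. Such an index exists, because $0$ qualifies. Let $\Sigma=\ell_{j+1}+\dots+\ell_{i-1}$.

If $j=i-1$, then $\Sigma=0$. Otherwise, applying (3.1) to the child of $j$ on this chain gives $\Sigma\le1.01\min\{2t/a,\theta\ell_j\}$. In both cases $t+\Sigma\le a\ell_j$. Inequality (3.3), with $i-1$ in place of $i$, then yields

$$\phi_{2j}(y)\le b_{2i-2}+5at.$$

On the other hand, $\phi_{2i-1}(y)\ge b_{2i-2}-\tau-\theta t+\operatorname{dist}(y,K_{2i-1})$. Therefore

$$\operatorname{dist}(y,z_{i-1}+\mathbb Rw_i)\le\tau+6a\|y-z_{i-1}\|.\tag{3.4}$$

Points of $\mathbb B_{2a\ell_i}(z_i)$ also satisfy (3.4). So (3.4) holds wherever link $i$ or one of its descendants is active.

*Links are discovered in order.* We may assume $T<N$, since otherwise the bound is trivial. Simulate the algorithm by answering its $t$-th query $y_t$ using only links $1,\dots,t$. Then $y_t$ is independent of $w_t,\dots,w_N$.

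Fix $i>t$. The randomness of $w_{i-1}$ gives $\|y_t-z_{i-1}\|\ge\tau/a$, except with probability $C_ka^{k-1}$. In that case, if (3.4) holds somewhere in $\mathbb B_\tau(y_t)$, the sine of the angle between $w_i$ and $y_t-z_{i-1}$ is at most $9a$. This also has probability at most $C_ka^{k-1}$.

At most $h$ indices $i>t$ have a parent $i'\le t$, and every other index greater than $t$ descends from one of them. So, except with probability $C_kTha^{k-1}$, no link beyond $t$ is active in $\mathbb B_\tau(y_t)$ for any $t$ or $\varrho$. On this event the simulation agrees with the true run. Since link $N$ is active at $z_N$, no query lies in $\mathbb B_\tau(z_N)$. ∎

### 3.2 Amplifying the slope: proof of Proposition 3.2

We add mazes at finer and finer scales, each varying orthogonally to the current gradient. Each round then adds about $\theta^2$ to the squared slope. Put $\sigma=\theta\tau/100$, $\mu=\sigma^{2n+1}$ and $\omega=\sigma\mu$. In this subsection $O(\cdot)$ hides constants depending on $n$, and $c_n$ is taken sufficiently small.

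**A scaffold.** Let $\mathcal N$ be a $\sigma$-net of the unit sphere of $\mathbb R^n$ with $O(\sigma^{-n})$ elements. For each $(\xi,e)\in\mathbb Z^n\times\mathcal N$, fix a segment with direction $e$, half-length $10n/\sigma$ and center in $\mathbb B_1(\xi)$.

We can place these segments greedily at pairwise distance at least $\mu$. Indeed, only $O(\sigma^{-2n})$ earlier segments can interfere with a new one. Each forbids only centers within $\mu$ of a two-dimensional plane, and these occupy volume $O(\mu^{n-2})$ in $\mathbb B_1(\xi)$. The total forbidden volume is $O(\sigma)$.

**One layer.** Suppose that a direction $e_\xi\in\mathcal N$ has been selected for every $\xi$. Let $x_\xi$ be the center of the corresponding segment. Let $P_\xi:\mathbb R^n\to\mathbb R^k$ have orthonormal rows and kernel $\mathbb Re_\xi$, and write $y_\xi(x)=P_\xi(x-x_\xi)/\mu$. Define

$$V_\varrho(x)=\min_{\xi,l}\big\{\mu\,\phi_{l,\varrho}(y_\xi(x))+\sigma|\langle e_\xi,x-x_\xi\rangle|\big\}.$$

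All branches are convex and $3$-Lipschitz, and $-1\le V_\varrho\le3n$. A branch within $1$ of the minimum satisfies

$$|\langle e_\xi,x-x_\xi\rangle|\le4n/\sigma\qquad\text{and}\qquad\|\xi-x\|=O(1/\sigma).\tag{3.5}$$

Let $U$ be the mollification of $V_2$ at radius $\omega$, so that $|U-V_2|\le3\omega$. Let $S=V_1+20\omega$. Finally, let $Z$ be the set of $x$ for which some $\xi$ satisfies both $|\langle e_\xi,x-x_\xi\rangle|\le4n/\sigma$ and $\|y_\xi(x)-z_N\|\le\tau/2$.

Mollification creates unwanted critical points along the ridges of $V_2$. The next lemma shows that the steep function $S$ lies below $U$ at all of them.

**Lemma 3.4.**

1. *If $S(x)\le U(x)+\omega$, then every element of $\hat\partial S(x)$ has norm at least $1$.*
2. *If $U(x)\le S(x)+\omega$, then $\|\nabla U(x)\|\ge\theta/2$ or $x\in Z$.*

*Proof.* For the first claim, let $(\xi,l)$ attain $V_1(x)$ and put $y=y_\xi(x)$. If $y\in K_l$, then $V_2(x)\le V_1(x)$, so $U(x)\le S(x)-17\omega$. This is excluded by the hypothesis.

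Thus $y\notin K_l$, and $\nabla\phi_{l,1}(y)$ is a unit outer normal of $K_l$ plus a positive multiple of $y-o_l$. These two vectors have nonnegative inner product. Hence all subgradients of the attaining branch have norm at least $1$.

For the second claim, the hypothesis gives $V_2(x)\le V_1(x)+24\omega$. Let $(\xi,l)$ attain $V_2$ somewhere in $\mathbb B_\omega(x)$. At $x$, this branch is within $6\omega$ of $V_2(x)$. It therefore exceeds its counterpart with $\varrho=1$ by at most $30\omega$, which means that

$$\operatorname{dist}(y,K_l)\le30\sigma,\qquad y=y_\xi(x).$$

In particular, $x$ is at distance less than $\mu/2$ from the segment of $\xi$, and this determines $\xi$.

The index $l$ is unique as well. If $l<l'$ were both possible, (3.2) would give $\phi_{l',2}(y)\le b_l-\tau+90\sigma<\phi_{l,2}(y)-6\sigma$. So $V_2$ coincides with a single branch on $\mathbb B_\omega(x)$.

By convexity, every subgradient $v$ of $\phi_{l,2}$ at a point of $\mathbb B_\sigma(y)$ satisfies $\langle v,y-o_l\rangle\ge\theta\|y-o_l\|-4\sigma$. Averaging shows that $\|\nabla U(x)\|\ge\theta/2$ whenever $\|y-o_l\|\ge8\sigma/\theta=0.08\tau$.

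If instead $\|y-o_l\|<0.08\tau$ and $l<2N$, then $\phi_{l+1,2}(y)\le b_l-\tau+0.24\tau<\phi_{l,2}(y)$. This contradicts minimality. Hence $l=2N$ and $x\in Z$. ∎

**Stacking the layers.** Let $R=\lceil16\epsilon^2/\theta^2\rceil$, $\Lambda_1=\sigma$ and $\Lambda_{t+1}=\sigma^2\omega\Lambda_t$. Start from $G_0=0$.

In round $t\le R$, select $e_\xi$ within $\sigma$ of the direction of $\nabla G_{t-1}(\Lambda_t\xi)$, using a fixed rule for ties and for zero gradients. Build $U_t,S_t,Z_t$ from this selection and a fresh independent maze.

Let $\chi_t$ and $\tilde\chi_t$ be the mollifications, at radius $\Lambda_t/\sigma$, of the indicators of $\{\|\nabla G_{t-1}\|\le1/2\}$ and $\{\|\nabla G_{t-1}\|\le2/5\}$, respectively. Set

$$\begin{aligned}G_t(x)&=G_{t-1}(x)+\Lambda_t\chi_t(x)\,U_t(x/\Lambda_t),\\ M_t(x)&=G_{t-1}(x)+\Lambda_t\big[S_t(x/\Lambda_t)+10n(1-\tilde\chi_t(x))\big].\end{aligned}$$

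The objects in Proposition 3.2 are

$$g=\min\{G_R,M_1,\dots,M_R\},\qquad r_0=\tau\mu\Lambda_R/2,$$

$$B=\{x: x/\Lambda_t\in Z_t\text{ for at least }R/2\text{ rounds }t\}.$$

*Proof of Proposition 3.2.* The bound on $r_0$ follows from $\log(1/\sigma)=O(\log^2(1/\theta))$.

*Gradient recursion.* The Hessian of the term added in round $t$ is $O(1/(\omega\Lambda_t))$. These bounds grow geometrically in $t$, so the same estimate holds for $\nabla^2G_t$. Hence $\nabla G_{t-1}$ varies by $O(\sigma)$ over distances $O(\Lambda_t/\sigma)$.

Fix $x$ and write $q_t=\nabla G_t(x)$. Outside the support of $\chi_t$ we have $q_t=q_{t-1}$. On that support, $\|q_{t-1}\|\le1/2+O(\sigma)$ and

$$q_t=q_{t-1}+\chi_t(x)\nabla U_t(x/\Lambda_t)+O(\sigma).$$

Up to an error $\sigma$, the vector $\nabla U_t(x/\Lambda_t)$ is an average of vectors $P_\xi^\top v$, where $\|v\|\le3$ and $\xi$ satisfies (3.5) at $x/\Lambda_t$. For these $\xi$, the choice of $e_\xi$ gives $\|P_\xi q_{t-1}\|=O(\sigma)$. Therefore

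$$\|q_t\|^2=\|q_{t-1}\|^2+\chi_t(x)^2\|\nabla U_t(x/\Lambda_t)\|^2+O(\sigma).\tag{3.6}$$

The same formulas show that $\|q_t\|\le4$, that $g$ is $6$-Lipschitz, and that $|g|\le1$. They also give

$$|G_R-G_t|\le\omega\Lambda_t.\tag{3.7}$$

*Stationary points.* Suppose that $g(x)=M_t(x)$. Then $M_t(x)\le G_R(x)$. Since $|U_t|,|S_t|\le4n$, inequality (3.7) forces $\tilde\chi_t(x)>0$. Hence $\|q_{t-1}\|\le2/5+O(\sigma)$ and $\chi_t(x)=1$. It follows that $S_t\le U_t+\omega$ at $x/\Lambda_t$. By Lemma 3.4, every element of $\hat\partial g(x)$ has norm at least $1-2/5-O(\sigma)>\epsilon$.

Suppose instead that $g(x)=G_R(x)$ and $x\notin B$. Then $\hat\partial g(x)\subset\{q_R\}$. In any round with $\|q_{t-1}\|\le1/3$, both cutoffs equal $1$ at $x$. In such a round, $G_R(x)\le M_t(x)$ and (3.7) give $U_t\le S_t+\omega$ at $x/\Lambda_t$.

By Lemma 3.4, either some $\|q_t\|$ exceeds $1/3$, or the middle term of (3.6) is at least $\theta^2/4$ in at least $R/2$ rounds. In both cases,

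$$\|q_R\|^2\ge\min\{1/9,\,R\theta^2/8\}-O(\sigma R)>\epsilon^2.$$

Thus $B$ contains all $\epsilon$-stationary points.

*Hardness.* Fix $t$, and reveal every maze except that of round $t$. The selection and the cutoffs of round $t$ are then known.

Round $t'$ uses $G_{t'-1}$ only within distance $O(\Lambda_{t'}/\sigma)$, and these distances sum to less than $\omega\Lambda_t/2$ over $t'>t$. So the germ of $g$ at $x$ is determined by the round-$t$ functions $V_1,V_2$ on $\mathbb B_{2\omega}(x/\Lambda_t)$.

By (3.5) and the first assertion of Lemma 3.3, the unknown maze matters there only through a selected segment at distance less than $\mu/2$ from $x/\Lambda_t$. There is at most one such segment. A query at $x$ can therefore be simulated by at most one maze query, at $y_\xi(x/\Lambda_t)$.

If $\operatorname{dist}(x,B)<r_0$, this maze query lies in $\mathbb B_\tau(z_N)$ for at least half of the rounds. By Lemma 3.3, any given round suffers such a hit with probability at most $C_kTha^{k-1}$. Markov's inequality completes the proof. ∎

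### 3.3 Hiding a direction: proof of Theorem 3.1

Let $n=m-2$ and $r=d^{-1/4}$. Apply Proposition 3.2 with

$$\theta=A_m\epsilon\,\frac{\log\log d}{\sqrt{\log d}}.$$

For a sufficiently large constant $A_m$ and all large $d$, we have $r_0\ge2r$.

Write $x=(y,v)\in\mathbb R^n\times\mathbb R^{d-n}$, and let $u$ be an independent uniform unit vector in $\mathbb R^{d-n}$. Put $\rho(v)=\sqrt{1+\|v\|^2}$ and $D(y)=\min\{\operatorname{dist}(y,B),1\}$. Define

$$\begin{aligned}f_0(x)&=g(y)+\rho(v),\\ f_1(x)&=f_0(x)+\min\{0,\;D(y)+r(\rho(v)-2)-2|\langle u,v\rangle|\},\\ f&=\max\{f_1,-12\}.\end{aligned}$$

The function $f$ is $9$-Lipschitz, and $f(0)-\inf f\le14$. It depends only on $y$, $\langle u,v\rangle$ and $\rho(v)$, and it is $2$-Lipschitz in the last of these. Since $\nabla\rho$ is $1$-Lipschitz, (1.1) holds with $\beta=2$ and $W_x=\mathbb R^n\times\operatorname{span}\{u,\nabla\rho(v)\}$.

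We claim that $f_1$ has no $\epsilon$-stationary point. Where the second entry of the minimum is attained, $f_1$ decreases at rate at least $1-r$ along $u$ or $-u$. Where $f_1=f_0$, there are two cases. If $y\notin B$, Proposition 3.2 applies. If $y\in B$, then necessarily $\rho(v)\ge2$, and so $\|\nabla\rho(v)\|\ge\sqrt3/2$. This proves the claim.

Now run the algorithm on $f_0$, counting its output as a final query. These $T+1$ points are independent of $u$. By Chebyshev's inequality, they all satisfy $|\langle u,v\rangle|\le r\rho(v)/4$, except with probability

$$\frac{16(T+1)}{r^2(d-n)}\le\frac1{20}.$$

By Proposition 3.2 and the bound on $T$, they all satisfy $D(y)\ge2r$, except with probability $1/20$.

When both properties hold, $f=f_0$ near every query, so the runs on $f$ and $f_0$ coincide. At the output $x$ we have $f_1(x)=f_0(x)\ge0$. Hence $f=f_1$ on a neighborhood of $\mathbb B_1(x)$, and this ball contains no $\epsilon$-stationary point. Averaging over $g$ and $u$ yields a fixed function with the required property. ∎

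### 3.4 Clarke Subgradients

The preceding construction uses concave kinks, at which small Clarke subgradients can occur. A simpler construction, using a bisection obstruction as in [14], shows that some dependence on $d$ remains for the Clarke subdifferential.

**Proposition 3.5.** *Let $d$ be large, and consider a randomized algorithm making at most $c\log d$ local queries. There is a $5$-Lipschitz function $f$, which is $4$-smooth in all but three directions and satisfies $f(0)-\inf f\le3$, with the following property. With probability at least $9/10$, all Clarke subgradients at points within $1/10$ of the output have norm greater than $1/4$.*

*Proof.* Let $I_0=[0,1]$, and choose $I_{j+1}$ uniformly from the two middle quarters of $I_j$. Let $p$ equal $4^{-j}$ at the endpoints of $I_j$. Interpolate linearly, and extend outside $I_0$ so that $p$ increases at rate $3$ away from $I_0$. Then $p$ has a unique zero, and it increases away from this zero with slopes in $[3/2,3]$.

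If $y\in I_j\setminus I_{j+1}$, the germ of $p$ at $y$ is determined by $I_0,\dots,I_{j+1}$. The number of new intervals exposed by a query therefore has geometric tails. Let $r=d^{-1/4}$. By Markov's inequality, for small $c$ all queries satisfy $p(y)\ge2r$ with probability at least $0.95$.

Use $x=(y,v)$, $u$ and $\rho$ as in Section 3.3, with $n=1$, and write $s=\langle u,v\rangle$. Set

$$F=p+\operatorname{sign}(s)\big(|s|-(p-r)_+/2\big)_+,\qquad f=\max\{F,\,4\rho-8\}.$$

The bounds on $L$ and $\beta$ are immediate, and the bound on the gap follows from $-|s|\le F\le p+|s|$.

Suppose that $p\ge2r$ and $|s|\le r\rho/10$. If $\rho\le4$ or $p\ge\rho$, then $F=p$ locally. Otherwise both $F$ and $p$ are below $4\rho-8$. In either case $f=\max\{p,4\rho-8\}$ locally, and this function does not depend on $u$. Simulating with it as in Section 3.3, we find that the output satisfies $|s|\le r\rho/10$ with probability at least $9/10$. Then $|s|\le\rho/8$ throughout the ball of radius $1/10$ around the output.

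Every Clarke subgradient of $F$ has norm at least $3/4$. Indeed, where $p<r$ its $u$-component is $1$. Elsewhere, the $y$-components of nearby gradients have a common sign and magnitude at least $3/4$.

At a point of the ball where $f=4\rho-8$, we have $4\rho-8\ge-\rho/8$, so $\rho\ge1.93$. The component of $\nabla\rho$ orthogonal to $u$ then has norm at least $0.8$. A Clarke subgradient there has the form $\lambda\zeta+4(1-\lambda)(0,\nabla\rho)$, where $\zeta$ is a Clarke subgradient of $F$ and $\lambda\in[0,1]$.

If $\lambda\le0.9$, the orthogonal component gives norm at least $0.32$. Otherwise the norm is at least $0.9\cdot0.75-0.4>1/4$. Averaging yields a fixed $f$. ∎
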